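# On Consistent Discovery of Local Independence: An Exact Criterion via Mixture Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable may ignore some of its parents on part of their joint outcome space. Hwang et al. (2023) described this structure for continuous variables by a canonical contextual decomposition and proposed to learn it from data. We determine when this is possible, allowing arbitrary measurable mechanisms, arbitrary measurable context sets and dependent parents with an unknown density. The answer depends only on the family of distributions that the outcome may follow. We define the *overlap* of such a family, which measures how much its members can share when written as mixtures. For compact families of densities without isolated points, the decomposition can be recovered consistently if and only if the family is a countable union of closed sets of overlap below one. Recovery is possible under any known additive noise. It is impossible for binary outcomes and for Gaussian outcomes with free mean and variance, even when the parents are independent and uniform. With two outcomes per input, it is possible with no assumption on the noise. A second exact criterion says when all context sets can be tested simultaneously with finite-sample validity.

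## 1. Introduction

A causal graph records which variables can influence a target, but not when they do. Context-specific independence supplies this information for discrete variables (Boutilier et al., 1996). Hwang et al. (2023) extended it to continuous variables as context-set specific independence (CSSI). They summarized the CSSIs of a system by a partition of the parents' space, called a contextual decomposition, and gave conditions under which it is unique. They also proposed a neural method, NCD, to learn it.

Whether any method can learn this partition from samples was left open. Estimating the conditional distribution is not enough. A CSSI is an exact equality between conditional distributions, and without smoothness there is no known error level below which an estimated difference may be treated as zero.

As an example, let $X_1,X_2$ be independent and uniform, and let $Y$ be binary with success probability $\frac12+\delta x_2$ for a small $\delta>0$. Then $X_2$ is a local parent everywhere. Now cut the range of $X_1$ into very thin slabs, and attach an independent uniform number $\zeta$ to each. Let the success probability be $1$ where $\zeta<2\delta x_2$ and $\frac12$ elsewhere. The second system has no local parents, yet it produces the same data as the first until two observations fall in one slab. Two independent outcomes per input would expose it, because they would agree too often.

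The example works because one Bernoulli distribution is a mixture of others. We show that mixtures of this kind are the only obstruction. Our contributions are the following. (i) We give a necessary and sufficient condition for consistent recovery of the decomposition (Theorem 6). (ii) We give a necessary and sufficient condition for valid and consistent inference on all context sets at once, including sets chosen from the data (Theorem 8). (iii) We evaluate both conditions for common models (Proposition 9). In particular, with unrestricted noise, one outcome per input is insufficient and two are sufficient.

## 2. Preliminaries

We write $\lambda$ for Lebesgue measure in any dimension and $[d]=\{1,\dots,d\}$. All sets and maps are Borel. For a compact metric space $Z$, the set $\mathcal P(Z)$ of probability measures carries the weak topology, in which it is compact. Total variation distance is denoted by $\tau\in[0,1]$.

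### 2.1 Mechanisms and Outcome Families

The parents $X$ take values in $\mathcal X=[0,1)^d$ and have an unknown density $p$ that is positive almost everywhere. Parents in $\mathbb R^d$ reduce to this case by transforming each coordinate. The outcome $Y$ takes values in a compact metric space $\mathcal Y$, such as $[-\infty,\infty]$.

An **outcome family** is a nonempty closed set $\mathcal Q\subseteq\mathcal P(\mathcal Y)$, known to the learner. A **mechanism** is any map $m:\mathcal X\to\mathcal Q$, where $m(x)$ is the law of $Y$ given $X=x$. We observe $n$ independent copies of $(X,Y)$.

We call $\mathcal Q$ **standard** if it is compact in total variation and has no isolated points. The two topologies then agree on $\mathcal Q$. By Scheffé's lemma, any family whose densities depend continuously and injectively on a parameter in a nondegenerate compact box is standard. Our positive results do not need this assumption.

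### 2.2 Local Independence over Continuous Variables

The next two definitions are due to Hwang et al. (2023).

**Definition 1 (CSSI).** A set $\mathcal E\subseteq\mathcal X$ of positive measure is a **context set** for $A\subseteq[d]$ if $m(x)=m(x')$ whenever $x,x'\in\mathcal E$ and $x_A=x'_A$. This is written $Y\perp X_{A^c}\mid X_A,\mathcal E$. It is **canonical** if no subset of $\mathcal E$ is a context set for a proper subset of $A$.

**Definition 2 (Contextual decomposition).** A **canonical contextual decomposition (CD)** is a collection $\{(\mathcal E_k,A_k)\}_{k=0}^N$ of canonical CSSIs whose sets partition $\mathcal X$, with $A_0=[d]$ and $A_k\subsetneq[d]$ for $k\ge1$. The set $\mathcal E_0$ may be null. The CD is **distinctive** if the $A_k$ are distinct.

Put $Pa(x)=A_k$ for $x\in\mathcal E_k$. Lemma 10 shows that the distribution determines this map almost everywhere. An estimator $\widehat{Pa}_n$ is **consistent** if
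$$\lambda\{x:\widehat{Pa}_n(x)\ne Pa(x)\}\to0$$
in probability. For a distinctive CD, this means recovering every context set together with its local parents.

## 3. Characterizing When Local Independence Can Be Discovered

Proofs not given in the text are in the appendices.

### 3.1 Overlap of an Outcome Family

For $\mu\in\mathcal P(\mathcal Q)$, let $\bar\mu=\int Q\,\mu(dQ)$ be the corresponding mixture. We say that $\mu$ **represents** $\bar\mu$. The map $\mu\mapsto\bar\mu$ is continuous, so its range $\operatorname{co}\mathcal Q$ is compact. Let $\mu\wedge\nu$ be the largest measure below both $\mu$ and $\nu$. Its mass is $|\mu\wedge\nu|=1-\tau(\mu,\nu)$.

**Definition 3 (Overlap).** For $P\in\operatorname{co}\mathcal Q$ and $\nu\in\mathcal P(\mathcal Q)$, let
$$s(P,\nu)=\sup\{|\mu\wedge\nu|:\bar\mu=P\}.$$
The **overlap** of a closed set $S\subseteq\mathcal Q$ is
$$\omega(S)=\sup\big\{t\in[0,1]:\text{for some }\nu\in\mathcal P(S),\text{ uncountably many }Q\in\mathcal Q\text{ have }s(Q,\nu)\ge t\big\},$$
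with $\sup\emptyset=0$.

Thus $\omega(S)=1$ means that uncountably many members of $\mathcal Q$ can be assembled almost entirely from one mixing distribution on $S$.

**Definition 4.** The family $\mathcal Q$ is **resolvable** if it is a countable union of closed sets $S_j$ with $\omega(S_j)<1$. It is **disjoint** if any two measures representing distinct members of $\mathcal Q$ are mutually singular.

**Lemma 5.** The maps $(\mu,\nu)\mapsto|\mu\wedge\nu|$ and $s$ are upper semicontinuous, and the supremum defining $s$ is attained. A disjoint family has $\omega(\mathcal Q)=0$ and is therefore resolvable.

*Proof.* If $\mu_n\to\mu$ and $\nu_n\to\nu$, every weak limit point of $\mu_n\wedge\nu_n$ lies below both $\mu$ and $\nu$. This proves the first claim. The claims about $s$ follow by compactness of $\mathcal P(\mathcal Q)$.

If $\mathcal Q$ is disjoint and $\mu_1,\dots,\mu_r$ represent distinct members, the measures $\mu_k\wedge\nu$ are mutually singular and lie below $\nu$. Their masses sum to at most one. Hence at most $1/t$ members have $s(Q,\nu)\ge t>0$. ∎

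### 3.2 Recovering the Decomposition

**Theorem 6 (Exact criterion for discovery).**

**(a)** Suppose $\mathcal Q$ is resolvable. For all $d$ and $K$ there is an estimator such that
$$\lambda\{\widehat{Pa}_n\ne Pa\}\to0\quad\text{almost surely}$$
for every positive density $p$ and every mechanism having a canonical CD with $N\le K$. Taking $K=2^d-1$ covers all distinctive canonical CDs.

**(b)** Suppose $\mathcal Q$ is standard and not resolvable, and $d\ge2$. Then no estimator is consistent for all mechanisms having a distinctive canonical CD, even if $X$ is known to be uniform.

Distinctiveness enters part (a) only by bounding the number of context sets. Such a bound cannot be dropped.

**Proposition 7.** Let $\mathcal Q$ be any standard family and let $X$ be uniform. No estimator is consistent for all canonical CDs if $N$ is unrestricted.

### 3.3 Testing All Context Sets at Once

For $A\subsetneq[d]$, write $x=(a,u)$ with $a=x_A$. Define the **violation** of a CSSI by
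$$V_A(\mathcal E)=\lambda\{(a,u,v):(a,u),(a,v)\in\mathcal E,\ m(a,u)\ne m(a,v)\}.$$
For $\lambda(\mathcal E)>0$, it vanishes exactly when $\mathcal E$ is a context set for $A$ after removing a null set. Indeed, if it vanishes, keep the points $(a,u)\in\mathcal E$ whose section $\mathcal E_a$ has positive measure and for which $m(a,u)=m(a,v)$ for almost every $v\in\mathcal E_a$.

**Theorem 8 (Exact criterion for simultaneous inference).** Fix $\alpha\in(0,1)$ and $\kappa\ge1$.

**(a)** Suppose $\mathcal Q$ is disjoint. There are statistics $\widehat V_{n,A}(\mathcal E)$ such that, for every mechanism and every density with $\sup p\le\kappa\inf p$,
$$\Pr\big(\widehat V_{n,A}(\mathcal E)\le V_A(\mathcal E)\text{ for all }n,A,\mathcal E\big)\ge1-\alpha,$$
and $\sup_{A,\mathcal E}|\widehat V_{n,A}(\mathcal E)-V_A(\mathcal E)|\to0$ almost surely.

**(b)** Suppose $\mathcal Q$ is not disjoint, $d\ge2$, and $X$ is uniform. No lower confidence bound for the single number $V_{\{1\}}(\mathcal X)$ is, for all mechanisms, both consistent and valid at level $1-\alpha$ for every $n$.

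Rejecting whenever $\widehat V_{n,A}(\mathcal E)>0$ tests every CSSI with familywise error at most $\alpha$. Every CSSI with positive violation is eventually rejected.

### 3.4 Common Outcome Families

**Proposition 9.** The following families are disjoint.

1. *Two outcomes per input:* $\{Q\otimes Q:Q\in\mathcal P(\mathcal Y)\}$.
2. *Known additive noise:* the laws of $b+U$, $b\in[-\infty,\infty]$, for any fixed real random variable $U$.
3. *Natural exponential families* on $\mathbb R^k$ whose support contains an interior point of its convex hull, with parameter in a compact subset of the interior of its domain. For $k=1$, this only requires three support points.

The following families are standard and not resolvable.

4. *Segments:* $\{(1-t)Q_0+tQ_1:t\in[0,1]\}$ with $Q_0\ne Q_1$, such as the Bernoulli family.
5. *Gaussians* with mean and positive variance ranging over nondegenerate compact intervals.

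The mechanisms $m$ and $m\otimes m$ have the same CSSIs, so item 1 gives consistent discovery with no assumption on the noise. By item 4, this is impossible with one outcome per input. By item 5, neither NCD nor any other method is consistent over all conditionally Gaussian mechanisms.

## 4. Discovering Local Independence by Comparing Cells

### 4.1 Local Parents and Level Sets

Fix a coordinate $i$ and write $x=(a,u)$ with $u=x_i$. Let
$$F=\{(a,u):\lambda\{v:m(a,v)=m(a,u)\}>0\}.$$

**Lemma 10.** If $m$ has a canonical CD, then $F=\{x:i\notin Pa(x)\}$ up to a null set. For almost every $a$, the map $m(a,\cdot)$ has at most $N$ level sets of positive measure.

It therefore suffices to find the large level sets of $m$ along each coordinate line.

### 4.2 Confidence Sets on Cells

Choose a dense sequence $(\phi_k)_{k\ge1}$ in the unit ball of $C(\mathcal Y)$. The weak topology is metrized by
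$$\|P-P'\|^2=\sum_k2^{-k}\Big(\int\phi_k\,d(P-P')\Big)^2.$$
Divide $\mathcal X$ into dyadic **cells** of side $2^{-\ell}$, where $\ell=\lfloor(\log_2n)/(4d)\rfloor$. Let $C_n(x)$ be the cell containing $x$.

For a cell $C$, let $\mu_C$ be the law of $m(X)$ given $X\in C$. Then $Q_C=\bar\mu_C$ is the law of $Y$ given $X\in C$. Let $\widehat Q_C$ be the empirical law of the $n_C$ outcomes observed in $C$, and put
$$\Gamma_C=\Big\{P\in\operatorname{co}\mathcal Q:\|P-\widehat Q_C\|\le\frac{1+\sqrt{2\log(2n^3/\alpha)}}{\sqrt{n_C}}\Big\}.$$
If $n_C=0$, put $\Gamma_C=\operatorname{co}\mathcal Q$.

**Lemma 11.** With probability at least $1-\alpha$, we have $Q_C\in\Gamma_C$ for all $n$ and all cells. Almost surely, this holds for all large $n$, and
$$\sup_{P\in\Gamma_{C_n(x)}}\|P-m(x)\|\to0\quad\text{for almost every }x.\tag{1}$$

No rate is available in (1). The next lemma takes its place: exact equality of the mechanism at two points forces the mixing measures of their cells to nearly coincide.

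For $A\subsetneq[d]$ and $S\subseteq\mathcal Q$, write $x=(a,u)$ with $a=x_A$, and let
$$T_S=\{(a,u,v):m(a,u)=m(a,v)\in S\}.$$
Let $h(x)$ be $p(x)$ divided by the average of $p$ over $C_n(x)$.

**Lemma 12.** For cells $C=I\times J$ and $C'=I\times J'$, put $B=I\times J\times J'$. Then
$$(\mu_C\wedge\mu_{C'})(S)\ge\frac1{\lambda(B)}\int_{B\cap T_S}\min\{h(a,u),h(a,v)\}\,d\lambda.\tag{2}$$
Consequently, for almost every $(a,u,v)\in T_S$,
$$(\mu_{C_n(a,u)}\wedge\mu_{C_n(a,v)})(S)\to1.\tag{3}$$

*Proof.* The measure $\mu_C$ is the image of $h(a,u)\,d\lambda/\lambda(B)$ on $B$ under the map $m(a,u)$. The same holds for $\mu_{C'}$ with $v$ in place of $u$. The two maps agree on $T_S$, which gives (2).

For (3), use $\min\{h,h'\}\ge1-|h-1|-|h'-1|$. The average of $|h-1|$ over $C_n(x)$ tends to zero at each Lebesgue point of $p$ with $p(x)>0$. Almost every point of $T_S$ is a density point. ∎

### 4.3 The Estimator

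Fix closed sets $S_1,S_2,\dots$ covering $\mathcal Q$, numbers $t_j$ with $\omega(S_j)<t_j<1$, and any $\alpha\in(0,1)$. For a coordinate $i$, write cells as $I\times J$, where $J$ is an interval in that coordinate.

A union $D$ of such intervals is a **cluster** in column $I$ if there are an index $j$, a measure $\nu\in\mathcal P(S_j)$ and laws $P_J\in\Gamma_{I\times J}$ such that
$$s(P_J,\nu)\ge t_j\quad\text{and}\quad\|P_J-P_{J'}\|\le1/j\qquad\text{for all }J,J'\subseteq D.\tag{4}$$

In each column, choose $K$ possibly empty clusters with the largest union, breaking ties by a fixed order. Declare $i\notin\widehat{Pa}_n(x)$ exactly on the cells of this union. The rule is measurable: for fixed cell counts, $j$ and $D$, condition (4) is closed in the empirical laws, by compactness and Lemma 5.

**Proof of Theorem 6(a).** Work on the almost sure event of Lemma 11, and fix $i$. By Fubini's theorem, almost every $a$ has the following properties:

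- The conclusions of Lemma 10 hold on the line through $a$.
- Statement (1) holds at $(a,u)$ for almost every $u$.
- For every $j$, statement (3) with $S=S_j$ holds for almost every $(u,v)$ such that $(a,u,v)\in T_{S_j}$.

Fix such an $a$. All clusters below lie in the column containing $a$.

*Step 1: every sequence of clusters satisfies $\lambda(D_n\setminus F_a)\to0$.* Suppose instead that $\lambda(D_n\setminus F_a)\ge\varepsilon>0$ along a subsequence. Let $j_n,\nu_n$ witness (4). After passing to a further subsequence, one of two cases holds.

In the first case, $j_n\to\infty$. The pairs $(u,v)$ lying in $(D_n\setminus F_a)^2$ infinitely often have measure at least $\varepsilon^2$. By (1) and (4), almost every such pair has $m(a,u)=m(a,v)$. This is impossible, because every point outside $F_a$ lies in a null level set.

In the second case, $j_n=j$ and $\nu_n\to\nu\in\mathcal P(S_j)$. The points $u$ lying in $D_n\setminus F_a$ infinitely often have measure at least $\varepsilon$. By (1) and Lemma 5, almost every such point has $s(m(a,u),\nu)\ge t_j>\omega(S_j)$. Only countably many members of $\mathcal Q$ satisfy this inequality. These points therefore lie in countably many null level sets, again a contradiction.

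*Step 2: for each level set $\Lambda$ of $m(a,\cdot)$ of positive measure, there are clusters with $\lambda(\Lambda\setminus D_n)\to0$.* Let $Q$ be the value on $\Lambda$, and choose $j$ with $Q\in S_j$. Pick $v\in\Lambda$ such that (3) holds with $S=S_j$ for almost every $u\in\Lambda$. For large $n$, let $\nu_n$ be $\mu_{C_n(a,v)}$ conditioned on $S_j$. This measure dominates the restriction of $\mu_{C_n(a,v)}$ to $S_j$. Hence, for almost every $u\in\Lambda$,
$$s(Q_{C_n(a,u)},\nu_n)\to1\quad\text{and}\quad Q_{C_n(a,u)}\to Q.$$
Let $D_n$ be the union of the intervals $J$ with $s(Q_{I\times J},\nu_n)\ge t_j$ and $\|Q_{I\times J}-Q\|\le1/(2j)$. For large $n$ it is a cluster, with $P_J=Q_{I\times J}$. Almost every $u\in\Lambda$ eventually lies in $D_n$.

*Step 3: conclusion.* Let $\widehat F_n$ be the selected union. The set $F_a$ consists of at most $K$ level sets, so Step 2 and maximality give $\liminf\lambda(\widehat F_n)\ge\lambda(F_a)$. Applying Step 1 to each of the $K$ selected clusters gives $\lambda(\widehat F_n\setminus F_a)\to0$. Thus $\lambda(\widehat F_n\triangle F_a)\to0$. Integrate over $a$ by dominated convergence, apply Lemma 10, and sum over $i$. ∎

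### 4.4 The Simultaneous Test

**Proof of Theorem 8(a).** Fix $A$ and put $T=T_{\mathcal Q}$. For a cube $B$ with cells $C,C'$ as in Lemma 12, define
$$b_n(B)=\min\Big\{1,\ \kappa\sup\{|\mu\wedge\mu'|:\bar\mu\in\Gamma_C,\ \bar\mu'\in\Gamma_{C'}\}\Big\}.$$
With $\mathcal E^{(2)}=\{(a,u,v):(a,u),(a,v)\in\mathcal E\}$, set
$$\widehat V_{n,A}(\mathcal E)=\sum_B\big(\lambda(B\cap\mathcal E^{(2)})-b_n(B)\lambda(B)\big)_+.$$

Let $\eta_n(B)=\lambda(B\cap T)/\lambda(B)$, and suppose $Q_C\in\Gamma_C$ for all cells. Since $h\ge1/\kappa$, inequality (2) gives $\eta_n(B)\le b_n(B)$. Each summand is therefore at most $\lambda(B\cap\mathcal E^{(2)}\setminus T)$. It falls short of that number by at most $b_n(B)\lambda(B)$, and also by at most $(1-\eta_n(B))\lambda(B)$. Regarding $b_n$ and $\eta_n$ as step functions, we obtain for every $\mathcal E$
$$0\le V_A(\mathcal E)-\widehat V_{n,A}(\mathcal E)\le\int\min\{b_n,1-\eta_n\}\,d\lambda.$$
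Validity now follows from Lemma 11.

On $T$, the density theorem gives $\eta_n\to1$ almost everywhere. At almost every point outside $T$, statement (1) shows that limit points of the measures $\mu,\mu'$ in the definition of $b_n$ represent distinct members of $\mathcal Q$. They are mutually singular, so $b_n\to0$ by Lemma 5. The integral thus tends to zero, and it does not depend on $\mathcal E$. ∎

## 5. Related Work

**Local independence over continuous variables.** The methods of Pitis et al. (2020) and Hwang et al. (2023) for finding local structure are evaluated empirically. The closest guarantee we know is that of Hwang et al. (2024), who show that maximizers of a population score identify canonical contexts when the penalty is small enough. That result assumes access to the true distribution. Theorem 6 determines when samples suffice. Work on local variable selection and low local dimensionality (Miller and Hall, 2010; Kohler et al., 2019) assumes smooth or piecewise smooth regression functions.

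**Hardness of conditional independence testing.** Shah and Peters (2020) rule out uniformly valid tests with nontrivial power. Boeken et al. (2026) and Sutherland (2026) give negative results for pointwise testing. Our lower bounds concern a different obstruction, since they hold for independent uniform parents. In that setting, ordinary conditional independence reduces to independence of $(Y,X_A)$ and $X_{A^c}$, which is testable. Hiding randomness at a fine scale, as in Lemma 13, follows Shah and Peters (2020) and Barber (2020). The use of countable closed covers and Baire category follows Dembo and Peres (1994).

**Mixtures and repeated outcomes.** Johnson et al. (2024) show that paired outcomes permit distribution-free confidence intervals for conditional probabilities. The variance identity behind Proposition 9(1) is the one they use. Disjointness is weaker than identifiability of mixtures (Teicher, 1961): the binomial family with two trials has the first property but not the second. The failure for Gaussians reflects the heat equation, whose role in finite mixtures was studied by Ho and Nguyen (2016).

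## 6. Conclusion

For standard outcome families, resolvability decides whether distinctive canonical CDs can be recovered from data. For all families, disjointness decides whether consistent finite-sample inference on every CSSI is possible. When a system can be run twice from the same state, both conditions hold automatically.

We claim no convergence rate or running time for the procedures. The impossibility in Theorem 6(b) uses general measurable context sets, as Definition 2 allows, and we do not claim that resolvability is necessary when the context sets are required to be open.

## Appendix A. Omitted Proofs

### A.1 Lemmas of Section 4

**Proof of Lemma 10.** Suppose $i\notin A_k$. Then $m(a,\cdot)$ is constant on each section $(\mathcal E_k)_a$. Almost every point of $\mathcal E_k$ lies in a section of positive measure, and hence in $F$.

Now suppose $i\in A_k$ and $\lambda(\mathcal E_k\cap F)>0$. A line has only countably many level sets of positive measure. So, for a set of $a$ of positive measure, one of them meets $(\mathcal E_k)_a$ in positive measure. By Fubini's theorem, there is a $v$ for which
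$$G=\{(a,u)\in\mathcal E_k:(a,v)\in\mathcal E_k,\ m(a,u)=m(a,v)\}$$
has positive measure. If $(a,u),(a',u')\in G$ agree on $A_k\setminus\{i\}$, then $(a,v),(a',v)\in\mathcal E_k$ agree on $A_k$. Therefore
$$m(a,u)=m(a,v)=m(a',v)=m(a',u').$$
This makes $G$ a context set for $A_k\setminus\{i\}$, contradicting canonicality.

For almost every $a$, the set $F_a$ is thus, up to a null set, a union of at most $N$ sections on each of which $m(a,\cdot)$ is constant. ∎

**Proof of Lemma 11.** Condition on which observations fall in $C$. Their outcomes are independent with law $Q_C$. Our metric is a Hilbert space distance in which point masses have norm at most one. Hence $\mathbb E\|\widehat Q_C-Q_C\|\le n_C^{-1/2}$, and changing one outcome changes this distance by at most $2/n_C$. McDiarmid's inequality gives
$$\Pr(Q_C\notin\Gamma_C)\le\alpha/(2n^3).$$
There are at most $n$ cells, and $\sum_n\alpha/(2n^2)<\alpha$. The union bound and the Borel–Cantelli lemma give both coverage statements.

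By Hoeffding's inequality and Borel–Cantelli, almost surely $|n_C/n-\Pr(X\in C)|\le n^{-1/3}$ for all cells and all large $n$. Let $x$ satisfy $p(x)>0$ and be a Lebesgue point of $p$ and of every function $p(\cdot)\int\phi_k\,dm(\cdot)$. Then $Q_{C_n(x)}\to m(x)$, and eventually $\Pr(X\in C_n(x))\ge p(x)n^{-1/4}/2$. The radius of $\Gamma_{C_n(x)}$ therefore tends to zero, which proves (1). ∎

### A.2 Tools for the Lower Bounds

From now on $X$ is uniform. For a $[0,1]$-valued statistic $\psi_n$, let $e_n(m)$ be its expectation under the mechanism $m$. Then
$$|e_n(m)-e_n(m')|\le n\int\tau(m(x),m'(x))\,dx.\tag{5}$$

We use three standard facts (Kechris, 1995; Kallenberg, 2021).

- **(F1)** Every Borel subset of a Euclidean space has a Borel injection into every uncountable Polish space.
- **(F2)** A continuous surjection between compact metric spaces has a Borel right inverse.
- **(F3)** Let $\pi_x$ be a Borel family of laws on a product of two compact metric spaces, all with first marginal $\nu$. There is a Borel map $g$ such that $(R,g(x,R,\zeta))\sim\pi_x$ for every $x$, where $R\sim\nu$ and $\zeta$ is an independent uniform variable.

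**Lemma 13 (Slicing).** Let $m_\xi$ be a mechanism depending jointly measurably on a random seed $\xi$, with $\mathbb E\,m_\xi(x)=m^*(x)$ for all $x$. Cut the range of $x_1$ into $L$ equal slabs. Let $\widetilde m$ use an independent copy of the seed on each slab. Then
$$|\mathbb E\,e_n(\widetilde m)-e_n(m^*)|\le n^2/L.$$

*Proof.* Two inputs share a slab with probability at most $n^2/L$. Given inputs in distinct slabs, and averaging over the seeds, the outcomes are independent with the laws prescribed by $m^*$. ∎

For $H\subseteq\mathcal X$, define
$$\operatorname{tie}(m,H)=\sum_{i=1}^d\lambda\{(a,u,v):(a,u),(a,v)\in H,\ m(a,u)=m(a,v)\},$$
where $u,v$ are values of coordinate $i$ in the $i$th term. It vanishes if $m$ is finite-to-one on $H$.

**Lemma 14.**

1. If $\operatorname{tie}(m,H)=0$, then $(H,[d])$ is canonical.
2. The quantity $\operatorname{tie}(m,H)$ is upper semicontinuous under convergence in measure of $m$ and $\mathbf 1_H$.
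3. A Borel map from a Borel subset of a Euclidean space into a compact metric space without isolated points is a uniform limit of injective Borel maps.

*Proof.* (1) Suppose $G\subseteq H$ is a context set for a set omitting $i$. Then the $i$th term is at least $\int\lambda(G_a)^2\,da>0$.

(2) Pass to a subsequence converging almost everywhere. Almost every triple that is counted infinitely often is counted in the limit. Apply the reverse Fatou lemma.

(3) Round the map to a finite net. Choose small disjoint closed balls around the net points. Each is uncountable, so by (F1) the preimage of each net point can be injected into its ball. ∎

### A.3 Proof of Theorem 6(b)

Balls in $\mathcal Q$ are taken in total variation.

*Step 1: a set on which overlap persists at every scale.* Call a subset of $\mathcal Q$ *small* if countably many closed sets of overlap below one cover it. The union $W$ of all small open sets is small, by second countability. Since $\mathcal Q$ is not resolvable, $S=\mathcal Q\setminus W$ is nonempty and compact. Moreover,
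$$\omega(S\cap\overline B(Q,\varepsilon))=1\qquad\text{for all }Q\in S,\ \varepsilon>0.\tag{6}$$
Otherwise the open ball $B(Q,\varepsilon)$ would be small, and $Q$ would lie in $W$.

If $S$ has an isolated point, replace $S$ by that point. This preserves (6). We may therefore assume that $S$ is a singleton or has no isolated points.

*Step 2: a complete space of decompositions.* Let $\mathcal M$ consist of triples $\theta=(m,f,G)$, modulo null sets, such that $m$ is a mechanism, $f:[0,1)\to S$, and $m(x)=f(x_1)$ on $G\subseteq\mathcal X$. This space is complete under
$$\rho(\theta,\theta')=\int\tau(m,m')+\int\tau(f,f')+\lambda(G\triangle G').$$

Call $\theta$ *generic* if $\operatorname{tie}(m,G^c)=0$ and, when $S$ is not a singleton, $\lambda\{(y,z):f(y)=f(z)\}=0$. Both quantities are upper semicontinuous by the argument of Lemma 14(2), so the generic triples form a $G_\delta$ set. They are dense by Lemma 14(3): perturb $m$ on $G^c$, perturb $f$ if $S$ is not a singleton, and reset $m=f(x_1)$ on $G$.

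A generic triple with $\lambda(G)>0$ has the distinctive canonical CD
$$\{(G^c,[d]),\ (G,A)\},$$
where $A=\emptyset$ if $S$ is a singleton and $A=\{1\}$ otherwise. In both cases $2\notin Pa(x)$ on $G$.

*Step 3: a consistent estimator behaves uniformly on a ball.* Suppose a consistent estimator exists, and let
$$\psi_n=\mathbf 1\big[\lambda\{x:2\in\widehat{Pa}_n(x)\}>\tfrac12\big].$$
Then $e_n(m)\to0$ for every generic triple with $\lambda(G)>3/4$. By Baire's theorem these triples form a nonmeagre set, since they are comeagre in a nonempty open subset of $\mathcal M$. They are covered by the sets
$$\mathcal H_k=\{\theta\in\mathcal M:e_n(m)\le\tfrac14\text{ for all }n\ge k\},$$
which are closed by (5). Hence some $\mathcal H_k$ contains an open ball, with center $\theta_0=(m_0,f_0,G_0)$ and radius $r\in(0,1)$. After moving the center slightly and shrinking $r$, we may assume that $m_0$ is injective on $G_0^c$.

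*Step 4: a mechanism with no local independence.* Put $\varepsilon=r/24$, and let $Q_1,\dots,Q_M$ be an $\varepsilon$-net in $S$. By (6), there are laws $\nu_q$ on $S\cap\overline B(Q_q,\varepsilon)$ such that
$$Z_q=\{Q\in\mathcal Q:s(Q,\nu_q)\ge1-\varepsilon\}$$
is uncountable. It is compact by Lemma 5. Let $q(x_1)$ be the first index of a net point nearest to $f_0(x_1)$.

Define $m^*=m_0$ on $G_0^c$. On each set $G_0\cap\{q(x_1)=q\}$, let $m^*$ be an injection into $Z_q$, using (F1). Then $m^*$ is finite-to-one, so its trivial CD $\{(\mathcal X,[d])\}$ is canonical. Consistency gives
$$e_n(m^*)\to1.\tag{7}$$

*Step 5: imitating $m^*$ from inside the ball.* Let $\Pi_q$ be the set of laws on $\mathcal Q^2$ that have first marginal $\nu_q$, give the diagonal mass at least $1-\varepsilon$, and have a second marginal representing a member of $\mathcal Q$. This set is compact. The map sending such a law to the represented member is continuous, and its range is $Z_q$ by maximal coupling.

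By (F2), for $x\in G_0$ we can choose $\pi_x\in\Pi_{q(x_1)}$ measurably so that its second marginal represents $m^*(x)$. Let $g$ be given by (F3), applied separately for each $q$.

Take a seed $\xi=(R_1,\dots,R_M,\zeta)$ with independent components, where $R_q\sim\nu_q$ and $\zeta$ is uniform. Define
$$f_\xi(x_1)=R_{q(x_1)},\qquad
m_\xi(x)=\begin{cases}g(x,f_\xi(x_1),\zeta),&x\in G_0,\\ m_0(x),&x\notin G_0,\end{cases}$$
and $G_\xi=\{x\in G_0:m_\xi(x)=f_\xi(x_1)\}$. For every $x$, we have $\mathbb E\,m_\xi(x)=m^*(x)$ and
$$\tau(f_\xi(x_1),f_0(x_1))\le2\varepsilon,\qquad
\Pr(x\in G_0\triangle G_\xi)\le\varepsilon,\qquad
\mathbb E\,\tau(m_\xi(x),m_0(x))\le3\varepsilon.$$

Use independent seeds on $L$ slabs, as in Lemma 13. The slabs depend only on $x_1$, so the resulting triple $\widetilde\theta$ belongs to $\mathcal M$. It satisfies $\mathbb E\,\rho(\widetilde\theta,\theta_0)\le6\varepsilon=r/4$. By Markov's inequality, it lies in $\mathcal H_k$ with probability at least $3/4$. For every $n\ge k$, Lemma 13 then gives
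$$e_n(m^*)\le\tfrac14+\tfrac14+n^2/L.$$
The mechanism $m^*$ depends on neither $n$ nor $L$. Letting $L\to\infty$ yields $e_n(m^*)\le\frac12$ for all $n\ge k$, contradicting (7). ∎

### A.4 Proofs of Proposition 7 and Theorem 8(b)

**Proposition 7.** The space of all mechanisms is complete under $\int\tau(m,m')$. By Lemma 14, those with $\operatorname{tie}(m,\mathcal X)=0$ form a dense $G_\delta$ set, and they have $Pa\equiv[d]$.

Given a consistent estimator, let $\psi_n$ indicate that $\lambda\{1\in\widehat{Pa}_n\}>\frac12$. By Baire's theorem and (5), there are $k$ and a ball on which $e_n\ge\frac34$ for all $n\ge k$. The ball contains a mechanism with finitely many values. Its level sets of positive measure form a canonical CD with $Pa=\emptyset$ almost everywhere. Hence $e_n\to0$ for this mechanism, a contradiction. ∎

**Theorem 8(b).** Let $\mu,\mu'$ represent distinct members $Q,Q'$, with $w=|\mu\wedge\mu'|>0$. Let $m^*$ equal $Q$ for $x_2<\frac12$ and $Q'$ otherwise, so that $V_{\{1\}}(\mathcal X)=\frac12$.

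Take as seed a maximal coupling $(R,R')$ of $\mu,\mu'$, and let $m_\xi$ equal $R$ and $R'$ on the two halves. The violation of the sliced mechanism is half the fraction of slabs with $R\ne R'$. It tends in probability to $(1-w)/2$ as $L\to\infty$. For each fixed $n$, validity and Lemma 13 therefore give
$$\Pr\nolimits_{m^*}\big(\widehat V_n>\tfrac12-\tfrac w4\big)\le\alpha.$$
So the bound is not consistent at $m^*$. ∎

## Appendix B. Examples

**Proof of Proposition 9.** In items 1–3 we show that each member is represented only by its own point mass, which implies disjointness.

(1) Suppose $Q\otimes Q=\int R\otimes R\,\mu(dR)$. Under $\mu$, the variable $\int\phi_k\,dR$ has mean $\int\phi_k\,dQ$ and second moment $(\int\phi_k\,dQ)^2$. It is constant for every $k$, so $R=Q$ almost surely.

(2) The members with $b=\pm\infty$ are point masses, for which the claim is immediate. Suppose $b$ is finite and $\beta+U$ has the law of $b+U$, with $\beta$ independent of $U$. Then $\beta$ is finite almost surely. The characteristic function of $U$ is nonzero near the origin, so that of $\beta-b$ equals one there. Hence $\beta=b$ almost surely.

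(3) Suppose $Q_{\theta_0}=\int Q_\theta\,\mu(d\theta)$. The likelihood ratios $c_\theta e^{\langle\theta-\theta_0,y\rangle}$ then average to one almost everywhere, and by continuity on the whole support. By assumption, some support point is a convex combination, with positive weights, of finitely many support points that affinely span $\mathbb R^k$. Jensen's inequality for this combination is strict for every likelihood ratio with $\theta\ne\theta_0$. It is an equality for their average, so $\mu=\delta_{\theta_0}$.

(4) Write $Q_t=(1-t)Q_0+tQ_1$. Then $Q_{1/2+\delta}=(1-2\delta)Q_{1/2}+2\delta Q_1$ for $0\le\delta\le\frac12$. Taking $\nu$ to be the point mass at $Q_{1/2}$ shows that every closed set containing $Q_{1/2}$ has overlap one.

(5) By Baire's theorem, any countable closed cover has a member $S$ containing all $N(c,v')$ with $|c-b|\le\varepsilon$ and $v-\varepsilon\le v'\le v$, for some $b$ and $0<\varepsilon<v$.

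Start a Brownian motion $W$ at $c\in(b-\varepsilon,b+\varepsilon)$. Let $\sigma$ be the smaller of $\varepsilon$ and its exit time from this interval. The strong Markov property, applied to $W_v$, gives
$$N(c,v)=\mathbb E\,N(W_\sigma,v-\sigma).$$
Thus the law $\mu_c$ of the random Gaussian $N(W_\sigma,v-\sigma)$ represents $N(c,v)$ and is supported on $S$.

Couple the motions from $c$ and $b$ by reflection until they meet, and let them coincide afterwards. As $c\to b$, they meet before either is stopped with probability tending to one. Hence $|\mu_c\wedge\mu_b|\to1$, and $\omega(S)=1$. ∎

**Example (The two criteria differ).** Let $\mathcal Q$ consist of $N(c,1)$ for $c\in[0,2]$ and $P_b=\int_b^{b+1}N(c,1)\,dc$ for $b\in[0,1]$. This family is standard. A Gaussian location mixture determines its distribution of means. So $N(c,1)$ has only the trivial representation, and the representations of $P_b$ are $t\delta_{P_b}+(1-t)\upsilon_b$, where $\upsilon_b$ draws $N(c,1)$ with $c$ uniform on $[b,b+1]$.

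Since $|\upsilon_b\wedge\upsilon_{b'}|=1-|b-b'|$, the family is not disjoint and $\omega(\mathcal Q)=1$. However, $\{P_b\}$ has overlap zero, and the Gaussians with means in an interval of length $\frac12$ have overlap at most $\frac12$. The family is therefore resolvable. Its distinctive canonical CDs can be recovered consistently, although no valid lower confidence bound for the violation is consistent.
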